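# Exact criteria for the moments to determine the tail $\exp(-h^*(\ln u))$ without Cramér's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be a symmetric unbounded random variable with finite moments of all orders, such that $-\ln \mathbf P(\xi>u)$ is a convex function of $\ln u$ for large $u$. These are the tails $\exp(-h^*(\ln u))$ attached to Grand Lebesgue Spaces. Without Cramér's condition other laws may share all the moments of $\xi$. We find necessary and sufficient conditions for the tails of all such laws to agree with that of $\xi$ in each of four senses: up to a factor $1+o(1)$ or a bounded factor, placed outside or inside the tail function. We also find, up to absolute constants, the upper limit of the worst relative error. No smoothness or regular variation is assumed.

## 1. Notations. Earlier results. Formulation of the problem.

For a random variable (r.v.) $\eta$ write $|\eta|_q=(\mathbf E|\eta|^q)^{1/q}$ and
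$$T_\eta(u)=\max\{\mathbf P(\eta>u),\ \mathbf P(\eta<-u)\},\qquad u\ge0 .$$
Let $\psi$ be a positive continuous function on $[1,\infty)$, tending to infinity, such that $h(q)=q\ln\psi(q)$ is convex. The Grand Lebesgue Space $G\psi$ has the norm $\sup_{q\ge1}|\eta|_q/\psi(q)$. By Markov's inequality, every $\eta$ in its unit ball satisfies
$$T_\eta(u)\le\exp(-h^*(\ln u)),\qquad h^*(x)=\sup_{q\ge1}\,(qx-h(q)).\tag{1.1}$$

Kozachenko, Ostrovsky and Sirota [5] give conditions under which (1.1), with a constant factor in $u$, is equivalent to membership of $G\psi$ and of an associated Orlicz space. They do not need Cramér's condition, that is, finiteness of $\mathbf Ee^{\lambda\eta}$ for small $|\lambda|$. Once that condition is dropped, however, the moments may no longer determine the law. This suggests a sharper question.

**Two r.v. have exactly the same moments of all integer orders, and one of them has the tail on the right of (1.1). How close are their tails?**

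Throughout the paper $\xi$ is a *symmetric* r.v. with law $\mu$, and $T=T_\xi$ satisfies
$$T(u)=a\,e^{-G(u)}\quad(u\ge1),\qquad G(u)=\int_0^{|u|}p(t)\,\frac{dt}{t}.\tag{1.2}$$
Here $0<a\le1/2$. The function $p$ is finite, nondecreasing and right-continuous, vanishes on $(0,1)$, has $p(1)\ge1$, and tends to infinity. It may have flat pieces and jumps of any size.

If $\psi$ is normalized by $\inf\psi=1$, then $G(u)=h^*(\ln u)$, $u\ge 1$, has this form, and $p(u)$ is an optimal exponent in (1.1). Every r.v. described in the abstract takes the form (1.2) after a change of scale.

Let $\mathcal M$ be the set of all real r.v. $\eta$ with $\mathbf E\eta^n=\mathbf E\xi^n$ for $n=1,2,\dots$ Nothing else is assumed about $\eta$. Define
$$\sigma(u)=\int_0^1\big[p(u/\lambda)-p(\lambda u)\big]\,d\lambda,\qquad \kappa(u)=\int_1^\infty\frac{G(ut)}{G(u)}\,\frac{dt}{t^2}\quad(u>1).\tag{1.3}$$
Both may be infinite. The second is a normalized remainder of Krein's integral. Theorems 4.2 and 5.1 give the following answer.

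| | Property of every $\eta\in\mathcal M$, as $u\to\infty$ | Necessary and sufficient condition |
|---|---|---|
| (I) | $T_\eta(u)/T(u)\to1$ | $\sigma/p\to\infty$, equivalently $\kappa\to\infty$ |
| (II) | $T_\eta(u)/T(u)$ stays away from $0$ and $\infty$ | $\liminf\sigma/p>0$, equivalently $\liminf\kappa>1$ |
| (III) | for each $K>1$, eventually $T(Ku)\le T_\eta(u)\le T(u/K)$ | $\sigma\to\infty$ |
| (IV) | for some $K>1$, eventually $T(Ku)\le T_\eta(u)\le T(u/K)$ | $\liminf\sigma>0$ |

Property (IV) is equivalence of tails in the sense used in [5]. The auxiliary condition (5.3) of that paper turns out to imply the much stronger property (II).

The earlier work known to us is as follows.

- Krein's theorem [6] and its converses (see [10], [12]) decide whether $\mathcal M$ contains a single law. They do not measure the differences between the laws when there are several.
- Lindsay and Basak [11] used the Chebyshev–Markov–Stieltjes inequalities to bound the *absolute* difference of the tails by a power of $1/u$.
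- The closest results are those of Levin and Lubinsky [8], [9]. They estimate Christoffel functions for regular weights such as $\exp(-|x|^\alpha\ln^\beta|x|)$, including indeterminate ones. For those weights, upper bounds like Theorem 4.1(a) can be read off from their estimates.
- In the negative direction there are Leipnik's discrete laws with lognormal moments [7]. Cristi, Russo and Zhang [3] recently constructed laws with equal moments and widely separated quantiles.

What is added here is the set of criteria (I)–(IV), with matching bounds, for the whole class (1.2).

*The letters $C,c,C_0,C_1,\dots$ stand for positive absolute constants. Those without an index may change from line to line. Any other dependence is indicated.*

## 2. The function $\sigma$. Two classical inequalities.

Put $k(y)=\min(|y|,1/|y|)$ and
$$A(u)=u\int_u^\infty\frac{p(t)}{t^2}\,dt,\qquad B(u)=\frac1u\int_0^up(t)\,dt .$$
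By Fubini's theorem,
$$\sigma(u)=\int_0^\infty k(s/u)\,dp(s)=A(u)-B(u),\qquad\kappa=1+A/G.\tag{2.1}$$
So $\sigma$ is finite everywhere if $\int_1^\infty G(t)t^{-2}dt<\infty$, and infinite everywhere otherwise. From (2.1) and the monotonicity of the first integrand in (1.3),
$$\sigma(\lambda^{\pm1}u)\le\sigma(u)/\lambda,\qquad p(u/\lambda)-p(\lambda u)\le\sigma(u)/\lambda,\qquad0<\lambda<1.\tag{2.2}$$
If $\sigma<\infty$, then $B\le p\le A$, and $uA'=A-p$, $uB'=p-B$ almost everywhere. Hence
$$\int_u^{u'}\sigma(t)\frac{dt}t=(A+B)(u')-(A+B)(u),\qquad|A+B-2p|\le\sigma.\tag{2.3}$$
We write
$$\theta=\limsup_{u\to\infty}\frac{p(u)}{\sigma(u)},\qquad\sigma_*=\liminf_{u\to\infty}\sigma(u).$$

**Lemma 2.1.** *We have $\theta<\infty$ if and only if $\liminf\kappa>1$. We have $\theta=0$ if and only if $\kappa\to\infty$.*

**Proof.** We may assume $\sigma<\infty$. If $\sigma\ge\gamma p$ for large $u$, then (2.3) gives $2A\ge A+B\ge\gamma G-O(1)$. This proves both "only if" statements.

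Suppose $\sigma(u)\le\varepsilon p(u)$ with $\varepsilon<1/2$. By (2.2), $p\ge p(u)/2$ on $[2\varepsilon u,u]$. Thus $G(u)\ge\frac12p(u)\ln\frac1{2\varepsilon}$, while $A(u)\le 2p(u)$. So $\theta=\infty$ forces $\liminf\kappa=1$.

Finally, if $\kappa\to\infty$, then $p(u)\le G(eu)=o(A(eu))$, and $A(eu)\le eA(u)$. Since $\sigma\ge A-p$, we get $\theta=0$. ∎

For $u\ge1$ and real $y\neq0$ put $D_u(y)=G(uy)-G(u)-p(u)\ln|y|$. Then
$$D_u(y)=\int_u^{u|y|}\big(p(t)-p(u)\big)\frac{dt}t=\int_{(u,\infty)}\ln^+\frac{u|y|}s\,dp(s)+\int_{(0,u]}\ln^+\frac s{u|y|}\,dp(s)\ge0.\tag{2.4}$$
On $|t|>1$ the law $\mu$ has the density $f(t)=p(|t|)T(|t|)/|t|$. Also
$$T(uy)=T(u)\,y^{-p(u)}e^{-D_u(y)}\qquad(u\ge1,\ uy\ge1).\tag{2.5}$$

We use the Chebyshev–Markov–Stieltjes inequalities in two forms; see [1, Ch. 2] and [4, Ch. I]. Let $\eta\in\mathcal M$.

**(F1)** If $R$ is a polynomial, possibly with complex coefficients, and $R(u)=1$, then $|\mathbf P(\eta>u)-\mathbf P(\xi>u)|\le\mathbf E|R(\xi)|^2$.

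**(F2)** Let $x_1<\dots<x_N$ and $w_1,\dots,w_N>0$ be the nodes and weights of the Gauss rule for $\mu$, which is exact up to degree $2N-1$. Then
$$\sum_{i>j}w_i\le\mathbf P(\eta>x_j)\le\mathbf P(\eta\ge x_j)\le\sum_{i\ge j}w_i .$$

Call an open interval $J$ *resolved* if it contains a node of the $N$-point Gauss rule for all large $N$. By exactness, $J$ is resolved if some real polynomial $Q$ has $\mathbf EQ(\xi)>0$ and $Q\le0$ outside $J$. The nodes are symmetric, so $Q\le0$ outside $J\cup(-J)$ is enough.

If $(u,u')\subset(0,\infty)$ contains two disjoint resolved intervals, then (F2), applied to $\pm\eta$ and $\pm\eta'$, gives
$$T_\eta(u')\le T_{\eta'}(u)\qquad\text{for all }\eta,\eta'\in\mathcal M.\tag{2.6}$$

## 3. Auxiliary estimates for polynomials.

We first build a polynomial with a peak of relative width about $1/\sigma(u)$ at $u$. Peak polynomials are the usual way to bound Christoffel functions from above. The construction below uses only the monotonicity of $p$.

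**Lemma 3.1.** *Let $u\ge1$, let $\omega$ be finite with $1\le\omega\le\sigma(u)/100$, and put $W(y)=1+\omega|y-1|$. There is a polynomial $R$ with $R(u)=1$ such that*
$$|R(uy)|^2\le C\,|y|^{p(u)+1}e^{D_u(y)/2}\,W(y)^{-4}\qquad(y\in\mathbb R\setminus\{0\}),\tag{3.1}$$
$$|R(uy)|^2\ge\tfrac12\,y^{p(u)}\qquad(1\le y\le1+c/\omega).\tag{3.2}$$

**Proof.** Write $p_0=p(u)$ and $D=D_u$. By (1.3) there is a sign $\tau=\pm1$ such that the nonincreasing function $b(\lambda)=|p(u\lambda^{-\tau})-p_0|$ has $\int_0^1b\ge\sigma(u)/2$.

For $j\ge1$ let $\lambda_j$ be the length of $\{\lambda\in(0,1):b(\lambda)\ge24j\}$. Then
$$\sum_j\lambda_j=\int_0^1\lfloor b/24\rfloor\,d\lambda\ge\sigma(u)/48-1>\omega .$$
Let $J$ be the least index with $\Omega:=\lambda_1+\dots+\lambda_J\ge\omega$, so that $\Omega\le2\omega$. If $\tau=-1$, then $b\le p_0$ and therefore $24J\le p_0$.

Put $Y=|y|^\tau$. For $Y\ge1$, (2.4) gives $D(y)=\int_{1/Y}^1b(\lambda)\,d\lambda/\lambda$. Hence, for every $y\ne0$,
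$$24\sum_j\ln^+(\lambda_jY)\le D(y).\tag{3.3}$$

Let $\chi(v)=1+iv-v^2$. For real $v$ we have $|\chi(v)|^2=1-v^2+v^4\le\max(1,v^4)$. Define
$$H(y)=\prod_{j\le J}\chi\Big(\frac{\lambda_j(y^\tau-1)}2\Big),\qquad\phi(y)=\frac{H(y)-1}{H'(1)\,(y-1)} .$$
Here $H(1)=1$ and $H'(1)=i\tau\Omega/2$. The $j$-th factor has modulus at most $\max(1,\lambda_jY)^2$, so $|H|\le e^{D/12}$ by (3.3).

For $|y-1|\le1/2$ each factor has modulus at most $1$, and its first two derivatives are at most $C\lambda_j$ in modulus. Thus $|H''|\le C\omega^2$ there, and $|\phi(y)-1|\le C\omega|y-1|$. Combining the two estimates,
$$|\phi|\le Ce^{D/12}/W\ \text{ everywhere},\qquad|\phi|^6\ge1/2\ \text{ on }[1,1+c/\omega].$$

Set $n=\lceil(p_0+1)/2\rceil$ and $R(uy)=y^n\phi(y)^3$. This is a polynomial, because $\phi^3$ has a pole at $0$ only when $\tau=-1$, and its order is then at most $6J\le n$. Since $p_0+1\le2n<p_0+3$ and $|y|\le W(y)$, we have $|y|^{2n}\le|y|^{p_0+1}W^2$. Both assertions follow. ∎

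**Lemma 3.2.** *Let $u\ge1/a$ and $\sigma(u)\ge100$.*

*(a) For $\omega$ and $R$ as in Lemma 3.1 and $1\le L\le\omega$,*
$$\mathbf E|R(\xi)|^2W(\xi/u)^2\le C\,T(u)\,\frac{p(2u)}\omega,\tag{3.4}$$
$$\mathbf E|R(\xi)|^2\le C\,T(u)\,\frac{p(u+Lu/\omega)+L^{-2}p(2u)}\omega.\tag{3.5}$$

*(b) If $\sigma(u)<\infty$, the interval $\{t:|t/u-1|<r(u)\}$ is resolved, where*
$$r(u)=\frac{C_1}{\sigma(u)}\sqrt{\frac{p(2u)}{p(u)}}\le C\Big(\frac1{\sigma(u)}+\frac1{\sqrt{\sigma(u)p(u)}}\Big).\tag{3.6}$$

**Proof.** (a) Put $t=uy$. If $|t|\le1$, then $|y|\le a\le1/2$, $W\ge\omega/2$ and $|y|^{p_0}e^{D}=e^{-G(u)}$. So (3.1) gives $|R|^2W^2\le CT(u)\omega^{-2}$ there.

If $|t|>1$, then (3.1) and (2.5) give
$$|R|^2d\mu\le C\,T(u)\,e^{-D(y)/2}\,W(y)^{-4}\,p(u|y|)\,dy.\tag{3.7}$$
The range $|y|\le2$ therefore contributes at most $CT(u)p(2u)/\omega$ to (3.4).

For $|y|>2$ we have $W\ge\omega|y|/2$. For $y>0$ we have $p(uy)=p_0+yD'(y)$ almost everywhere, and $D$ is even. So this range contributes at most
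$$C\,T(u)\,\omega^{-2}\Big(p_0+\int_2^\infty e^{-D/2}\,dD\Big)\le C\,T(u)\,p_0\,\omega^{-2}.$$
This proves (3.4). For (3.5), use the same bounds on $|y-1|\le L/\omega$. On the complement $W>L$, and (3.4) applies.

(b) Take $\omega=\sigma(u)/100$. By (2.2), $p(2u)-p_0\le200\,\omega$. This gives the inequality in (3.6), and shows that $D\le C$ on $[1,1+c/\omega]$. Hence (3.2) and (2.5) give $\mathbf E|R(\xi)|^2\ge cT(u)p_0/\omega$.

By (3.4), $\mathbf E|R(\xi)|^2(\xi/u-1)^2\le CT(u)p(2u)\omega^{-3}$. For $C_1$ large, the real polynomial
$$Q(t)=|R(t)|^2\big(1-(t/u-1)^2/r(u)^2\big)$$
therefore has $\mathbf EQ(\xi)>0$. ∎

The next lemma goes the other way and limits how sharply a polynomial can peak. Its starting point, the Poisson integral combined with Jensen's inequality, is the classical argument behind Krein's theorem. Here it is localized.

Let $\tilde f=f$ on $|t|>1$ and $\tilde f=a$ on $[-1,1]$. For a polynomial $R$ put
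$$N_r(R)=\int|R(t)|\,k(t/r)\,\tilde f(t)\,dt .$$

**Lemma 3.3.** *Let $\sigma<\infty$. The following hold for all polynomials $R$.*

*(a) There is $M_0=M_0(\xi)$ such that $\int_{-1}^1|R|\,dt\le M_0\,\mathbf E|R(\xi)|$.*

*(b) Let $u\ge2$ and $\varepsilon=\frac1{4(1+\sigma(u))}$. There is $v\in[2u,4u]$, not depending on $R$, such that*
$$|R(t)|\,p(t)T(t)\le C\varepsilon^{-1}N_u(R)\qquad\text{for }v(1-\varepsilon/2)\le t\le v .$$

*(c) Let $L\ge1$, $u\ge e^L$ and $\sigma(u)\le e^{-L}$. Then*
$$|R(t)|\,p(t)T(t)\le\frac CL\int_{ue^{-L}}^{ue^L}N_r(R)\,\frac{dr}r\qquad\text{for }|\ln(t/u)|\le L/2 .$$

**Proof.** For non-real $z$ let $\pi_z(dt)=\frac{|\operatorname{Im}z|}{\pi|t-z|^2}\,dt$. Then $\ln|R(z)|\le\int\ln|R|\,d\pi_z$, with equality if $R$ has no zeros in the open half-plane containing $z$.

(a) Let $\mathbf E|R(\xi)|=1$ and $M=\max(1,\max_{[-1,1]}|R|)$. On $|t|>1$ we have
$$\ln^+|R|\le\ln(1+|R|f)+G(t)+\ln(|t|/a).$$
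For $|z|=2$ we have $\pi_z([-1,1])\le1/2$. Jensen's inequality and $\int_1^\infty G(t)t^{-2}dt<\infty$ now give
$$\ln|R(z)|\le\tfrac12\ln M+\ln(1+1/|\operatorname{Im}z|)+C(\xi).$$
Integrate this against the Poisson kernel of the disc $|z|<2$ at a point of $[-1,1]$. The result is $\ln M\le\frac12\ln M+C(\xi)$, which proves (a).

*A common estimate for (b) and (c).* Let $\tilde p(t)=t$ for $t<1$ and $\tilde p(t)=p(t)$ for $t\ge1$. Then $|t|\tilde f(t)=a\tilde p(|t|)e^{-G(t)}$. For $v\ge1$ define
$$\Gamma_v(y)=D_v(y)+\ln^+\frac{p(v)}{\tilde p(v|y|)} .$$
This function is even and nonnegative. It is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. At $t=vy$,
$$-\ln\big(|t|\tilde f(t)\big)\le-\ln\big(p(v)T(v)\big)+p(v)\ln|y|+\Gamma_v(y).$$

Let $\zeta$ be non-real with $1/2\le|\zeta|\le2$. For real $y$ we have $|y-\zeta|\ge|\operatorname{Im}\zeta|\max(1,|y|/|\zeta|)$. So $|y|$ times the density of $\pi_\zeta$ is at most $Ck(y)/|\operatorname{Im}\zeta|$. Write $\ln|R|=\ln(|R||t|\tilde f)-\ln(|t|\tilde f)$ and apply Jensen's inequality to the first term. This gives
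$$\ln\Big(|R(v\zeta)|\,|\zeta|^{-p(v)}p(v)T(v)\Big)\le\ln\frac{CN_v(R)}{|\operatorname{Im}\zeta|}+\int\Gamma_v\,d\pi_\zeta.\tag{3.8}$$
The left side is subharmonic in $\zeta\ne0$.

For $\operatorname{Im}z>0$ and $\lambda>0$,
$$\int\ln^+(\lambda|y|)\,d\pi_z\le\ln|\lambda z+i|\le\lambda|z|,\qquad\int\ln^+\frac\lambda{|y|}\,d\pi_z\le\ln\Big|1+\frac{i\lambda}z\Big|\le\frac\lambda{|z|}.$$
By (2.4) and (2.1), therefore, $\int D_v\,d\pi_z\le\max(|z|,1/|z|)\,\sigma(v)$. Since $p\ge1$ on $[1,\infty)$, we also have
$$\ln^+\frac{p(v)}{\tilde p(v|y|)}\le\big(p(v)-p(v|y|)\big)_++\ln^+\frac1{|y|}\le D_v(y/e)+\ln^+\frac1{|y|}.$$
Consequently
$$\int\Gamma_v\,d\pi_\zeta\le C(1+\sigma(v)),\qquad1/2\le|\zeta|\le2.\tag{3.9}$$

(b) We first show that some $v\in[2u,4u]$ satisfies
$$\int\Gamma_v\,d\pi_{1+i\varepsilon}\le C.\tag{3.10}$$
Put $s=|\ln|y||$. On $\{s>1\}$ we have $\pi_{1+i\varepsilon}\le C\varepsilon\,\pi_i$. By (3.9), this set contributes at most $C$ for every $v\in[2u,4u]$.

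Let $s\le1$. Then $D_v(y)\le s\,|p(v|y|)-p(v)|$. Every nondecreasing $g$ satisfies
$$\int_{2u}^{4u}|g(v|y|)-g(v)|\,\frac{dv}v\le s\,\big[g(4eu)-g(2u/e)\big].$$
Apply this to $g=p$ and to $g=\ln p$, and use (2.2). We obtain
$$\int_{2u}^{4u}\Gamma_v(y)\,\frac{dv}v\le C\Big(\frac{s^2}\varepsilon+s\ln\frac1\varepsilon\Big).$$
The integrals of $s^2$ and $s$ over $\{s\le1\}$ against $\pi_{1+i\varepsilon}$ are at most $C\varepsilon$ and $C\varepsilon\ln(1/\varepsilon)$ respectively. So (3.10) holds on average over $v$, and hence for some $v$.

The intervals $[1-3\varepsilon,1-2\varepsilon]$ and $[1+2\varepsilon,1+3\varepsilon]$ have $\pi_{1+i\varepsilon}$-measure at least $c$. By (3.10) and monotonicity, $\Gamma_v\le C$ on $|y-1|\le2\varepsilon$. If $|\zeta-1|=\varepsilon$, then $\pi_\zeta\le C\pi_{1+i\varepsilon}$ on $|y-1|>2\varepsilon$.

Thus, on the circle $|\zeta-1|=\varepsilon$, the right side of (3.8) is at most
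$$\ln\big(CN_u(R)/\varepsilon\big)+\ln\big(\varepsilon/|\operatorname{Im}\zeta|\big).$$
The last term is nonnegative and has bounded mean over the circle. Subharmonicity gives
$$|R(vy)|\,y^{-p(v)}p(v)T(v)\le CN_u(R)/\varepsilon,\qquad|y-1|\le\varepsilon/2 .$$
For $y\le1$ we have $p(vy)T(vy)\le y^{-p(v)}p(v)T(v)$ by (2.5). This proves (b).

(c) Let $r=ue^x$ with $|x|\le L$. Then $\sigma(r)\le1$. Average (3.8), with $v=r$, over circles of radius $1/2$ centred on the unit circle, and use (3.9). This gives
$$p(r)T(r)\max_{|z|=r}|R(z)|\le CN_r(R).$$
By (2.2), $|p(r)-p(u)|\le e^{|x|-L}$. Hence $0\le D_u(e^x)\le1$ and $1/2\le p(r)/p(u)\le2$. So $p(r)T(r)$ is within absolute factors of $p(u)T(u)e^{-p(u)x}$.

By Hadamard's three circles theorem, the function $e^{-p(u)x}\max_{|z|=ue^x}|R(z)|$ is convex in $x$. Its value at a point $|x|\le L/2$ is therefore at most its mean over $[x-L/2,x+L/2]$. This proves (c). ∎

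We turn these inequalities into members of $\mathcal M$ by the standard duality between $L_1$ and $L_\infty$.

**Proposition 3.1.** *Let $\sigma<\infty$. There is $u_0=u_0(\xi)$ with the following property. For every sequence $(u_j)$ with $u_1\ge u_0$ and $u_{j+1}\ge5u_j$ there are points $v_j\in[2u_j,4u_j]$ and symmetric $\eta_1,\eta_2\in\mathcal M$ such that, with $\gamma_j=c/(1+\sigma(u_j))$ and $c\le 1/8$:*

*(a) $\mathbf P(\eta_1=v_j)\ge\gamma_j\,p(v_j)T(v_j)$ for all $j$;*

*(b) the law of $\eta_2$ is at most $2\mu$ and gives no mass to the intervals $[v_je^{-\gamma_j},v_j]$.*

*Moreover:*

*(c) if $\sigma_*=0$, there are $s_j$ with $s_je^{-j}\to\infty$ and a symmetric $\eta_3\in\mathcal M$ whose law is at most $2\mu$ and gives no mass to the intervals $[s_je^{-j},s_je^j]$.*

**Proof.** Take $u_0=\max(2,M_0)$. For $r\ge1$, Lemma 3.3(a) gives
$$N_r(R)\le\mathbf E|R(\xi)|k(\xi/r)+\frac{M_0}{r}\,\mathbf E|R(\xi)|.$$
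Hence
$$\sum_jN_{u_j}(R)\le C\,\mathbf E|R(\xi)|,\qquad\int_{u_0}^\infty N_r(R)\frac{dr}r\le C\,\mathbf E|R(\xi)|.\tag{3.11}$$
Let $v_j$ be the point given by Lemma 3.3(b) for $u_j$. That lemma also applies to $R(-t)$.

(a) Let $\nu=\sum_j\gamma_jp(v_j)T(v_j)(\delta_{v_j}+\delta_{-v_j})$. For small $c$, (3.11) gives $\int|R|\,d\nu\le\int|R|\,d\mu$ for all $R$. By the Hahn–Banach theorem there is a real function $\varphi$ with $|\varphi|\le1$ and $\int R\,d\nu=\int R\varphi\,d\mu$ for all real $R$. The measure $\nu+(1-\varphi)\mu$ is nonnegative and has the moments of $\mu$. Its symmetrization is the law of $\eta_1$.

(b) Let $I$ be the union of the stated intervals and their mirror images. For small $c$, Lemma 3.3(b) and (3.11) give
$$\int_I|R|\,d\mu\le\frac12\int|R|\,d\mu.\tag{3.12}$$
So $|\int_IR\,d\mu|\le\int_{\mathbb R\setminus I}|R|\,d\mu$. By the Hahn–Banach theorem, $\int_IR\,d\mu=\int_{\mathbb R\setminus I}R\varphi\,d\mu$ for some $\varphi$ with $|\varphi|\le1$. Now symmetrize $(1+\varphi)\mathbf 1_{\mathbb R\setminus I}\,\mu$.

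(c) Let $L_j=4^jL_0$ with $L_0\ge1$. Choose $s_j\ge u_0e^{L_j}$ with $\sigma(s_j)\le e^{-L_j}$. By Lemma 3.3(c) and (3.11), the integral of $|R|\,d\mu$ over the $j$-th interval and its mirror image is at most $(Cj/L_j)\int|R|\,d\mu$. For large $L_0$ the union of these sets satisfies (3.12), and we conclude as in (b). ∎

## 4. Main results: the relative error of the tail.

Put
$$\Delta(u)=\sup_{\eta\in\mathcal M}\Big|\frac{T_\eta(u)}{T(u)}-1\Big| .$$

**Theorem 4.1.** *Let $\xi$ be a symmetric r.v. satisfying (1.2).*

*(a) If $u\ge1/a$ and $100\le\sigma(u)\le\infty$, then $\Delta(u)\le C\,p(2u)/\sigma(u)$.*

*(b) For $u\ge u_0(\xi)$ we have $\sup_{u\le t\le4u}\Delta(t)\ge c\,p(u)/(1+\sigma(u))$.*

*(c) There is $\eta\in\mathcal M$ such that*
$$c\,\theta\le\limsup_{u\to\infty}\Big|\frac{T_\eta(u)}{T(u)}-1\Big|\le\limsup_{u\to\infty}\Delta(u)\le C\,\theta.\tag{4.1}$$

**Proof.** For (a), apply (F1) to $\pm\eta$ and use (3.4) with $\omega=\sigma(u)/100$. If $\sigma\equiv\infty$, let $\omega\to\infty$ instead. In that case the law of $\eta$ equals $\mu$ outside a compact set, and so everywhere by the Weierstrass theorem. All our theorems are then trivial, and **from now on we assume $\sigma<\infty$.**

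By Proposition 3.1(a), $T_{\eta_1}$ jumps at $v_j$ by at least $\gamma_jp(u_j)T(v_j)$, while $T$ is continuous there. Taking $u_1=u$ gives (b).

Now choose the $u_j$ so that $p(u_j)/\sigma(u_j)\to\theta$. Since $p\to\infty$,
$$\frac{p(u_j)}{1+\sigma(u_j)}\to\theta.\tag{4.2}$$
So $\eta_1$ satisfies the first inequality in (4.1). If $\theta<\infty$, then $\sigma\to\infty$, and the last inequality follows from (a) and $\sigma(2u)\le2\sigma(u)$. ∎

**Theorem 4.2.** *Let $\xi$ be a symmetric r.v. satisfying (1.2). Property (I) holds if and only if $\theta=0$, that is, $\kappa\to\infty$. Furthermore, the following are equivalent:*

1. *$\limsup T_\eta/T<\infty$ for every $\eta\in\mathcal M$;*
2. *$\liminf T_\eta/T>0$ for every $\eta\in\mathcal M$;*
3. *there is $K=K(\xi)$ such that $K^{-1}T(u)\le T_\eta(u)\le KT(u)$ for all $u\ge0$ and all $\eta\in\mathcal M$;*
4. *$\theta<\infty$, that is, $\liminf\kappa>1$.*

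**Proof.** The first statement is (4.1) together with Lemma 2.1. Clearly 3 implies 1 and 2.

*1 or 2 implies 4.* Let $\theta=\infty$. Then 1 fails by (4.1). Take $u_j$ as in (4.2) and put $v_j'=v_je^{-\gamma_j}\ge u_j$. By Proposition 3.1(b),
$$T_{\eta_2}(v_j')=T_{\eta_2}(v_j)\le2T(v_j)\le2e^{-\gamma_jp(u_j)}\,T(v_j').$$
So 2 fails as well.

*4 implies 3.* By monotonicity of the tails it suffices to treat large $u$. The upper bound is then (4.1).

For the lower bound put $\omega=\sigma(u)/100$, which tends to infinity. For large $u$, (2.2) gives $p(4u)\le M\omega$ with $M=400(\theta+1)$. Fix $\varepsilon_0>0$ and $L\ge1$ with $C(\varepsilon_0+M/L^2)\le1/2$, where $C$ is the constant in (3.5).

Suppose first that $p(u+Lu/\omega)\le\varepsilon_0\omega$. Then (F1) and (3.5) give $T_\eta(u)\ge T(u)/2$.

Otherwise, every $v\in[u+Lu/\omega,\,2u]$ has $p(2v)/p(v)\le M/\varepsilon_0$ and $\sigma(v)\ge50\,\omega$. By (3.6), $r(v)\le M'/\omega$, where $M'$ depends only on $\theta$. Put $L'=\max(L,2M')$ and apply Lemma 3.2(b) at the points $u(1+L'/\omega)$ and $u(1+3L'/\omega)$. We get two disjoint resolved intervals inside $(u,\,u+4L'u/\omega)$. By (2.6),
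$$T_\eta(u)\ge T(u+4L'u/\omega)\ge e^{-4L'M}\,T(u).\qquad∎$$

Condition (5.3) of [5] asks that $G(u/K)\le\alpha G(u)$ for some $K>1$ and $\alpha<1$. There it serves to pass from tails to Orlicz norms. It has a second meaning.

**Corollary 4.1.** *If $G(u/K)\le\alpha G(u)$ for large $u$, with some $K>1$ and $\alpha<1$, then (II) holds. The converse is true provided that $G(ut)\le Mt^\gamma G(u)$ for some $M$, some $\gamma<1$, all $t\ge1$ and all large $u$.*

**Proof.** The condition gives $\kappa\ge1+(1/\alpha-1)/K$ for large $u$. Under the growth restriction,
$$\kappa(u)\le\frac{G(Ku)}{G(u)}+\frac{MK^{\gamma-1}}{1-\gamma}.$$
Taking $K$ large gives the converse. ∎

In the examples $\xi$ has the tail (1.2) generated by $\psi/\inf\psi$. Changing $p$ on a bounded set changes $\sigma(u)$ only by $O(1/u)$.

**Example 4.1.** Let $\psi(q)=q^{1/m}$ with $0<m<1$. Then $p(u)=u^m/e$ for large $u$, and $\sigma/p\to2m/(1-m^2)$. So (II) holds and (I) fails. The upper limit of the worst relative error lies between two absolute multiples of $(1-m)/m$.

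**Example 4.2.** Let $\psi(q)=q\ln^s(q+1)$ with $s>0$. Then $p(u)\asymp u\ln^{-s}u$, and Cramér's condition fails. For $s\le1$ we have $\sigma\equiv\infty$, and the law is determined. For $s>1$ the law is not determined, but $\sigma/p\asymp\ln u$. So (I) holds, and $\sup_{[u,4u]}\Delta\asymp1/\ln u$.

**Counterexample.** The growth restriction in Corollary 4.1 cannot be dropped, even when $\sigma<\infty$. Let $t_1=1$, $t_{j+1}=4^{j+1}t_j$ and $p(1)=1$. Let $p$ grow proportionally to $\sqrt t$ on $[t_j,4t_j]$, stay constant on $[4t_j,t_{j+1})$, and be multiplied by $4^j$ at $t_{j+1}$.

The ratio $p(t_j)/t_j$ is halved at each step, so $\sigma<\infty$. Formula (2.1) gives $\sigma\ge cp$, so (II) holds. Yet $G(t_j)/G(t_j/K)\to1$ for every $K>1$.

## 5. Main results: equivalence up to a change of scale. Orlicz spaces.

For $\eta\in\mathcal M$ put
$$d_\eta(u)=\inf\big\{d\ge0:\ T(ue^d)\le T_\eta(u)\le T(ue^{-d})\big\}.$$
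Property (III) says that $d_\eta(u)\to0$ for every $\eta$. Property (IV) says that $\limsup d_\eta(u)<\infty$ for every $\eta$.

**Theorem 5.1.** *Let $\xi$ be a symmetric r.v. satisfying (1.2). There is $\eta\in\mathcal M$ such that*
$$\frac c{1+\sigma_*}\le\limsup_{u\to\infty}d_\eta(u)\le\limsup_{u\to\infty}\ \sup_{\eta'\in\mathcal M}d_{\eta'}(u)\le\frac C{\sigma_*}.\tag{5.1}$$
*If $\sigma_*=0$, then $\eta$ can be chosen with $\limsup d_\eta=\infty$. Hence (III) holds if and only if $\sigma\to\infty$, and (IV) holds if and only if $\sigma_*>0$.*

**Proof.** *Lower bounds.* Suppose that $T_\eta$ is constant on $[v',v]\subset[1,\infty)$. Since $T$ is strictly decreasing on $[1,\infty)$,
$$d_\eta(v')+d_\eta(v)\ge\ln(v/v').$$
Apply this to $\eta_2$, built from a sequence with $\sigma(u_j)\to\sigma_*$. If $\sigma_*=0$, apply it to $\eta_3$.

*Upper bound.* Let $\sigma_*>0$. By (2.6) it suffices to show the following, with a suitable absolute $C$: for every $\ell>C/\sigma_*$, the interval $(u,ue^\ell)$ is resolved for all large $u$.

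By (3.6) there is $C_0\ge100$ such that $r(v)\le1/10$ whenever $\sigma(v)\ge C_0$. If $\sigma_*>C_0$, the claim follows from Lemma 3.2(b), because $p\to\infty$ gives $\limsup r\le C/\sigma_*$.

Now let $\sigma_*\le C_0$. Put $L=(4C_0+32)/\sigma_*$ and $u'=ue^L$, with $u$ large. It suffices to show that $(u/C,\,Cu')$ is resolved. If $\sigma(v)\ge C_0$ at some $v\in[u,u']$, this is Lemma 3.2(b).

Otherwise (2.3) gives
$$\sigma_*L/2\le2\big(p(u')-p(u)\big)+2C_0,$$
so $p(u')-p(u)\ge8$. Choose an integer $n$ with $p(u)+3\le2n\le p(u')-3$.

The function $g(x)=\exp(2nx-G(e^x))$ has logarithmic derivative at least $3$ for $x<\ln u$, and at most $-3$ for $x>\ln u'$. Summing over unit intervals, we get
$$\int e^{2x}g\,dx\le Cu'^2\int g\,dx,\qquad\int e^{-2x}g\,dx\le Cu^{-2}\int g\,dx.\tag{5.2}$$
Let $m_q=\mathbf E|\xi|^q$. By (1.2),
$$0\le m_q-2aq\int_{\mathbb R} e^{qx-G(e^x)}dx\le1 .$$
Also $m_{2n}\ge2u^{2n}T(u)\ge2au^3\ge u^2$ for $u\ge1/a$. So (5.2) yields
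$$m_{2n+2}\le C_2u'^2\,m_{2n},\qquad m_{2n-2}\le C_2u^{-2}\,m_{2n}.$$
The polynomial
$$Q(t)=t^{2n}-\frac{t^{2n+2}}{4C_2u'^2}-\frac{u^2\,t^{2n-2}}{4C_2}$$
therefore has $\mathbf EQ(\xi)\ge m_{2n}/2>0$. It is positive only where $u/(2\sqrt{C_2})<|t|<2\sqrt{C_2}\,u'$. This proves the claim. ∎

The same criterion decides whether the moments determine the spaces to which a variable belongs. We work on a non-atomic probability space, with rearrangement invariant (r.i.) spaces in the sense of [2].

**Corollary 5.1.** *For a symmetric r.v. $\xi$ satisfying (1.2), the following are equivalent:*

1. *$\sigma_*>0$;*
2. *every $\eta\in\mathcal M$ belongs to exactly the same r.i. spaces as $\xi$;*
3. *every $\eta\in\mathcal M$ belongs to exactly the same Orlicz spaces as $\xi$.*

**Proof.** Under 1, Theorem 5.1 and the inequality $p\ge1$ give, for some $K$ and all large $u$,
$$\mathbf P(|\xi|>2Ku)\le\mathbf P(|\eta|>u)\le\mathbf P(K|\xi|>u).$$
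So the decreasing rearrangements of $\xi$ and $\eta$ are comparable near $0$, which gives 2. Clearly 2 implies 3.

Let $\sigma_*=0$, and take $\eta_3$ and $s_j$ from Proposition 3.1(c). Put $w_j=s_je^{-j}$ and define the Young function
$$\Phi(t)=\sum_j\frac{(|t|-w_j)_+}{w_j\,T(s_j)} .$$
Fix $K>0$. Once $e^j\ge2K$, the $j$-th term of $\mathbf E\Phi(\xi/K)$ is at least $1$. So $\xi$ is not in the Orlicz space generated by $\Phi$.

For large $j$, with $b=s_je^j$, we have
$$\mathbf E(|\eta_3|-w_j)_+\le2\,\mathbf E|\xi|\mathbf 1_{\{|\xi|>b\}}\le8b\,T(b).$$
The $j$-th term of $\mathbf E\Phi(\eta_3)$ is thus at most $8e^{-j(p(s_j)-2)}$, which is summable. So $\eta_3$ is in that space, and 3 fails. ∎

**Example 5.1.** Let $\psi(q)=\exp(bq^\beta)$ with $b,\beta>0$, as in Example 4.3 of [5]. Then $p(u)\asymp(\ln u)^{1/\beta}$ and $\sigma(u)\asymp(\ln u)^{1/\beta-1}$.

- Properties (I) and (II) fail for every $\beta$.
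- For $\beta<1$, property (III) holds.
- For $\beta=1$, the lognormal type, (IV) holds and (III) fails. This agrees with Leipnik's laws [7], which live on geometric progressions.
- For $\beta>1$, even (IV) fails. Some r.v. with the same moments as $\xi$ lies in an Orlicz space that does not contain $\xi$.

## 6. Concluding remarks.

**A.** Two nonnegative r.v. have the same moments exactly when their symmetrized square roots do. All the variables built in Proposition 3.1 are symmetric. So the results carry over to the moment problem on the half-line: for $\zeta\ge0$ they are applied to $\xi=\pm\sqrt\zeta$, provided this r.v. has the form (1.2) after scaling.

**B.** The two sides of (5.1) have the same order when $\sigma_*\ge1$. For small $\sigma_*$ they do not match, and we have proved only the criterion for finiteness.

**C.** In (II) each one-sided bound, required of all $\eta\in\mathcal M$, implies the other. In (IV) the lower inequality alone already forces $\sigma_*>0$, because $T_{\eta_3}\le2T$. We have not characterized the tails for which only the upper inequality $T_\eta(u)\le T(u/K)$ holds throughout $\mathcal M$.
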